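# On the Gradient Complexity of Uniformly Stable Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability is a standard route to dimension-free generalization bounds in convex learning. An algorithm that minimizes a smooth convex empirical risk on $n$ examples to accuracy $\epsilon$ can at best have stability of order $1/(n\epsilon)$. Gradient descent attains this stability with $O(1/\epsilon)$ gradient queries. Regularized accelerated methods attain it with $O(\epsilon^{-1/2}\log(2+n\epsilon))$ queries, and Attia and Koren (2022) asked whether the logarithm can be removed. We show that the better of these two methods is optimal. For all $n$ and $\epsilon$, the dimension-free complexity of optimally stable deterministic optimization is
$$\Theta\big(\min\{\epsilon^{-1},\ \epsilon^{-1/2}\log(2+n\epsilon)\}\big).$$
The lower bound assumes neither a linear-span condition nor continuity of the algorithm. Its proof realizes an optimization trajectory and a slightly rotated copy of it as runs on neighboring samples. The rotation comes from a tree of hard subproblems, in which work done in separate regions cannot be shared. As a consequence, obtaining the $O(n^{-1/2})$ excess risk through optimization error and uniform stability costs $\Theta(n^{1/4}\log n)$ gradient queries.

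## 1 Introduction

Many learning procedures apply a first-order method to an empirical risk. Given a sample $S=(\ell_1,\dots,\ell_n)$ of convex, smooth and Lipschitz losses, they approximately solve
$$\min_{\|x\|\le1}\ \Phi_S(x):=\frac1n\sum_{i=1}^n\ell_i(x).$$
The expected excess population risk is at most the optimization error plus the *uniform stability* of the method, which is the largest change in a test loss caused by replacing one example (Bousquet and Elisseeff, 2002). Error $\epsilon\ge1/n$ forces stability $\Omega(1/(n\epsilon))$; see Chen et al. (2018) for this trade-off. We therefore call stability $O(1/(n\epsilon))$ *optimal*.

Two approaches give optimal stability. Gradient descent has nonexpansive updates (Hardt et al., 2016), but takes order $1/\epsilon$ steps. The accelerated method of Nesterov (1983) takes $O(\epsilon^{-1/2})$ steps, but is exponentially unstable (Attia and Koren, 2021). Attia and Koren (2022) stabilized it by solving a regularized problem to high precision, at the price of a factor $\log(2+n\epsilon)$. They left open whether this factor can be removed. The best published lower bound that we know for arbitrary algorithms is the classical $\Omega(\epsilon^{-1/2})$, which makes no use of stability.

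- We prove that every optimally stable deterministic first-order algorithm needs $\Omega(\min\{\epsilon^{-1},\epsilon^{-1/2}\log(2+n\epsilon)\})$ queries. Thus the entire logarithmic factor is necessary until gradient descent becomes the faster method, and from then on gradient descent is optimal.

There are three obstacles to such a bound. (a) A stable algorithm need not compute any prescribed point to high precision, so high-accuracy lower bounds do not apply directly. (b) The usual quadratic instances are poorly suited to the task. On an unconstrained quadratic, $1/\epsilon$ gradient steps can be simulated to relative precision $\delta$ by a polynomial of degree only $O(\sqrt{\epsilon^{-1}\log(1/\delta)})$ (Sachdeva and Vishnoi, 2014). (c) Stability concerns two runs, and an arbitrary algorithm may change all its later queries after a tiny change in one answer.

- We construct a nonquadratic instance that forces the algorithm to divide its queries among disjoint regions. For every short trajectory on this instance, we find a rotation that barely moves the initial gradient and moves the output much more. We then interpolate the original and rotated trajectories by one convex function. Concentration of measure transfers the resulting instability to arbitrary deterministic algorithms.

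### 1.1 Related Work

**Stability of first-order methods.** Stability explains learnability in convex problems where uniform convergence fails (Shalev-Shwartz et al., 2010). Bounds are known for gradient methods on smooth and nonsmooth losses (Hardt et al., 2016; Bassily et al., 2020), for accelerated methods on quadratics (Chen et al., 2018; Li and Daescu, 2026), and for stochastic momentum methods (Lei et al., 2026). Attia and Koren (2021) separated two runs of Nesterov's method by choosing the curvature near its iterates. This paper also chooses curvature between two runs, but has no update rule to rely on.

**Stabilization by regularization.** The reduction of Attia and Koren (2022) was extended to non-Euclidean geometries by Vary et al. (2024). Zhang et al. (2023) used regularization for the related notion of reproducibility of Ahn et al. (2022). These results incur logarithmic overheads. This paper determines the overhead for Euclidean uniform stability.

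**Oracle lower bounds.** Our basic block is the maximum of affine functions of Nemirovski and Yudin (1983), smoothed in the spirit of Guzmán and Nemirovski (2015). We use the standard resisting choice of coordinates (Woodworth and Srebro, 2016; Carmon et al., 2020), the interpolation theorem of Taylor et al. (2017), and the concentration phenomenon of Gromov and Milman (1983). The new ingredients are the tree of blocks and the rotation extracted from it.

## 2 Proposed Hard Instance

The instance has parameters $\alpha\in(0,1/225]$ with $1/\alpha\in\mathbb N$, a number $\kappa=1/\mu$, and an integer $1\le T\le\alpha\kappa$. Two small numerical constants $\beta,c_0\in(0,1/2)$ are fixed in Appendix A. Set
$$\Lambda=1+\lceil T/\sqrt{\alpha\kappa}\rceil,\qquad \bar h=\lceil\Lambda^{1/4}/\alpha\rceil,\qquad B=\bar h\Lambda^3/\alpha,\qquad M=4B^{2\bar h+4}/c_0 .$$
A point $x\in\mathbb R^d$ consists of two scalars $\xi,\eta$ and one vector $y^\nu$ for each block $\nu$ defined below. We write $\mathcal D_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$.

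### 2.1 Gates and Blocks

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. A *test* is an affine function of $x$. A list of tests $L_1,\dots,L_m$ defines a *cell* $\{x:\min_lL_l(x)\ge0\}$, its *core* $\{x:\min_lL_l(x)\ge1\}$, and a *gate* $\prod_l\chi(L_l(x))$. The gate is $0$ outside the cell and $1$ on the core.

Define a smoothed maximum on $\mathbb R^{2k}$ by
$$\Psi(z)=\mathbb E\max_{p\ge0,\ \sum_ip_i\le1}\Big\{\langle p,z-\zeta\rangle-\tfrac12\|p\|^2\Big\},$$
where $\zeta$ has a smooth density supported in $[0,1]^{2k}$.

A *block* $\nu$ has a length $k$, a scale $r$, private coordinates $y^\nu\in\mathbb R^{2k}$, and a list of tests on other coordinates, with gate $\phi$. We attach the index $\nu$ to these objects when needed. Put $q=k^2/\kappa$, $\rho=rk^{-3/2}$ and
$$a(x)=9k\,\phi(x)-\frac{4k}{q}\big(1-\phi(x)\big),\qquad z_i(x)=a(x)-2i-\frac{y_i^\nu}{\rho}\quad(1\le i\le2k).$$
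The *potential* and the *progress* of the block are
$$f_\nu(x)=\rho^2\Psi(z(x)),\qquad s_\nu(x)=\frac1{k^2\rho}\sum_{i>k}y_i^\nu .$$
Note that $\|\nabla s_\nu\|=1/r$. Let $p^\nu(x)=\nabla\Psi(z(x))$ and $u_\nu(x)=\sum_ip_i^\nu(x)\in[0,1]$. The block is *saturated* at $x$ if $u_\nu(x)=1$.

### 2.2 A Tree of Blocks

A *node* is a list of tests together with a *size* $\theta\in\{1/B,2/B,\dots,1\}$. It owns
$$J=\lceil\Lambda\sqrt\theta\rceil\ \text{ blocks, each of length }\ k=\lceil\sqrt{\alpha\kappa\theta}\rceil .$$
Hence
$$B^{-2}\le\alpha\theta\le q\le2\alpha\theta+2\mu\le1.\tag{1}$$
Let $s_1,\dots,s_J$ be the progress functions of these blocks. Block $1$ has the tests of the node. Block $j\ge2$ has those tests and the additional test $s_{j-1}-1$. The scales are
$$r_1=r_{\rm par}/M,\qquad r_j=c_0\,q\,r_{j-1},$$
where $r_{\rm par}$ is the scale of the last block of the parent node, and $r_{\rm par}=1$ at depth $0$. We write $C_\nu$ for the cell of the node that owns $\nu$.

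There are nodes at depths $0,\dots,\bar h-1$. Each of the following lists of tests is used with every possible size.

- At depth $0$, each $b\in\{0,\dots,B-1\}$ gives the single test $B(4\xi-1)-b$.
- Given a node, each $b\in\{0,\dots,B-1\}$ and $j\le J$ give a *child list* $(b,j)$. With $\hat s_i=3B(s_i-2)-3b$, it consists of the tests of the node, the tests $\hat s_i-2$ for $i<j$, and the test $1-\hat s_j$.

For fixed $b$, the $J$ child cells are pairwise disjoint. They classify points by the first block whose progress is below a threshold near $2+b/B$.

### 2.3 The Objective

Fix a smooth compactly supported function $\psi$ with $\psi(\eta)=\eta$ on $[-1,1]$. The hard instance is
$$F(x)=\frac\mu2\|x\|^2-\frac\mu2\xi-\beta\mu\,\psi(\eta)\chi(4\xi-1)+\sum_\nu f_\nu(x).\tag{2}$$
A sequence $x_1,\dots,x_{T+1}$ in the unit ball is an *admissible trajectory* if it satisfies two conditions.

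1. Whenever $t\le T$ and $s_\nu(x_t)>0$, there are at least $k_\nu$ indices $t'<t$ at which all tests of $\nu$ are nonnegative.
2. The $\eta$-coordinate of $x_{T+1}$ is at least $\beta/2$.

We call $x_1,\dots,x_T$ the *queries*, counted with multiplicity, and $x_{T+1}$ the *output*. The first condition expresses the cost of discovering coordinates. The second follows from accuracy.

## 3 Main Theoretical Results

### 3.1 Technical Assumptions

We use the deterministic setting of Attia and Koren (2022), with all problem constants equal to one.

**Assumption 1.** A loss is any convex, $1$-smooth and $1$-Lipschitz function on the unit ball of $\mathbb R^D$.

**Assumption 2.** The algorithm $\mathcal A$ makes $T$ adaptive queries in the ball, receives the value and gradient of $\Phi_S$ at each, and returns a point of the ball. Each query, and the output, is a Borel function of the earlier answers. The algorithm may depend on $D$, $n$ and $\epsilon$.

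We call $\mathcal A$ *$\epsilon$-accurate* if $\Phi_S(\mathcal A(S))\le\min\Phi_S+\epsilon$ for all $S$. We call it *$\gamma$-stable* if $\|\mathcal A(S)-\mathcal A(S')\|\le\gamma$ whenever $S$ and $S'$ differ in one loss. This is equivalent to $\gamma$-uniform stability, because all losses are $1$-Lipschitz and all unit linear functions are losses.

Let $T_K(n,\epsilon)$ be the smallest $T$ for which an $\epsilon$-accurate, $K/(n\epsilon)$-stable algorithm exists in every dimension.

### 3.2 Analysis of the Hard Instance

We first show that the queries of any admissible trajectory can be covered by saturated blocks whose total squared length is small. Below, $C_\alpha$ denotes a constant that depends only on $\alpha$.

**Proposition 1.** *For every admissible trajectory, there are weights $\pi_\nu\in[0,1]$ such that:*

1. $\sum_\nu\pi_\nu q_\nu\le6\alpha$;
2. *every query $x_t$, with first coordinate $\xi_t$, satisfies*
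$$\chi(4\xi_t-1)-15\alpha\ \le\sum_{\nu:\,x_t\in C_\nu}\pi_\nu u_\nu(x_t)\ \le\sum_{\nu:\,x_t\in C_\nu}\pi_\nu\ \le\ \chi(4\xi_t-1)+\alpha;$$
3. $r_\nu\ge e^{-C_\alpha\Lambda}$ *whenever* $\pi_\nu>0$.

The third property produces the logarithm in our lower bound. A cell holding a fraction $\theta$ of the queries can complete only about $\Lambda\sqrt\theta$ of its blocks. Hence the cover never needs scales below $e^{-O(\Lambda)}$.

The next result turns the cover into a quadratic form. Write $g_\circ=\nabla F(0)$, $g_t=\nabla F(x_t)-g_\circ$ and $\|x\|_Q^2=\langle x,Qx\rangle$.

**Proposition 2.** *There is a number $\Omega=e^{C_\alpha\Lambda}$ such that every admissible trajectory has a positive definite matrix $Q\preceq\Omega I$ with*
$$\|g_\circ\|_Q^2\le4001\alpha\mu^2,\qquad\|x_{T+1}\|_Q^2\ge\tfrac18,$$
*and*
$$\langle g_t,Qx\rangle\ge\tfrac18\|g_t\|_Q^2-\Omega\,\mathcal D_F(x,x_t)\qquad(t\le T,\ x\in\mathbb R^d).\tag{3}$$

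Inequality (3) allows the trajectory and a rotated copy of it to lie on one convex function. Identify $\mathbb R^d$ with the first half of $\mathbb R^{2d}$, and let $\bar F(x,x')=F(x)+\frac\mu2\|x'\|^2$. Call $H\in C^2(\mathbb R^{2d})$ *regular* if $\|\nabla H(0)\|\le1$ and $\sigma I\preceq\nabla^2H\preceq20I$ for some $\sigma>0$.

**Proposition 3.** *Let $0<\tau\le(2\Omega)^{-1/2}$. For every admissible trajectory, there are an orthogonal map $R$ of $\mathbb R^{2d}$ and regular functions $H,H'$ such that:*

1. $H=H'=\bar F$ *in a neighborhood of each query;*
2. $H\circ R-H'$ *is linear, with gradient of norm at most* $90\sqrt\alpha\,\mu\tau$;
3. $\|Rx_{T+1}-x_{T+1}\|\ge\tau/2$.

Thus the outputs of the two trajectories differ by at least order $\kappa/\sqrt\alpha$ times the perturbation of the gradient. Optimal stability permits only a factor of order $\kappa$.

### 3.3 Complexity Analysis for Stable Algorithms

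An algorithm need not rotate its queries when its input is rotated. Stability, however, makes its *output* almost equivariant on most subspaces of a fixed dimension. This is enough to apply Proposition 3.

**Proposition 4.** *Suppose that Assumptions 1 and 2 hold. Let $\mu=800\epsilon/\beta^2$, $1\le T\le\alpha/\mu$ and $\tau=1/(90n\mu\sqrt\alpha)$, and suppose that $2\tau^2\Omega\le1$. If an $\epsilon$-accurate, $\gamma$-stable algorithm with $T$ queries exists in every dimension, then $\gamma\ge\tau/10$.*

Choosing $\alpha$ small gives the lower bound in our main result.

**Theorem 1 (Complexity of optimal uniform stability).** *Suppose that Assumptions 1 and 2 hold. For every $K\ge4$ there is $c_K>0$ such that, for all $n\ge1$ and $0<\epsilon\le1/2$,*
$$c_K\min\Big\{\frac1\epsilon,\frac{\log(2+n\epsilon)}{\sqrt\epsilon}\Big\}\ \le\ T_K(n,\epsilon)\ \le\ C\min\Big\{\frac1\epsilon,\frac{\log(2+n\epsilon)}{\sqrt\epsilon}\Big\},$$
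*where $C$ is a numerical constant.*

The upper bound follows from Hardt et al. (2016) and Attia and Koren (2022). The theorem has three consequences for dimension-free guarantees.

(i) For any fixed $A$, error $A/T^2$ and stability $AT^2/n$ are incompatible once $T$ and $n/T^2$ are sufficiently large. To see this, take $\epsilon=A/T^2$ and $K=\max\{4,A^2\}$. This answers the Euclidean question of Attia and Koren (2022).

(ii) For any fixed $A\ge2$, making both error and stability at most $A/\sqrt n$ costs $\Theta(n^{1/4}\log n)$ queries.

(iii) An optimally stable method whose query budget does not depend on $n$ needs $\Omega(1/\epsilon)$ queries.

## 4 Conclusion

We determined, up to constants, the deterministic gradient complexity of optimally stable smooth convex optimization. It is attained by choosing between gradient descent and a regularized accelerated method. Our lower bound uses a large, non-explicit dimension, and we have not optimized its dependence on $K$. It does not cover randomized algorithms or access to the gradients of individual examples.

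# Supplementary Material

## A Supporting Technical Lemmas

Throughout, $C$ denotes a numerical constant. Both $C$ and $C_\alpha$ may change from line to line.

**Lemma 1.** *The function $\Psi$ is infinitely differentiable, with $0\preceq\nabla^2\Psi\preceq I$ and $0\le\Psi(z)\le(\max_iz_i)_+$. The vector $p=\nabla\Psi(z)$ is nonnegative and $\sum_ip_i\le1$. Moreover:*

- *if $p_i>0$, then $z_i>0$ and $z_i>z_j-2$ for all $j$;*
- *if $\max_iz_i\ge2$, then $\sum_ip_i=1$.*

*In particular, a block is saturated wherever its gate is $1$ and its progress is at most $3$.*

*Proof.* The maximum inside the expectation is convex and $1$-smooth, and lies between $0$ and $(\max_iz_i)_+$. Its gradient is the maximizer. This has entries $(z_i-\zeta_i-m)_+\le1$ for some $m\ge0$, where $m=0$ unless the entries sum to one.

A positive $i$th entry therefore gives $z_i>m\ge\max\{0,z_j-2\}$. If some $z_i\ge2$, a sum below one would give $m=0$ and an entry at least one, which is impossible. Averaging over $\zeta$ proves the statements about $\Psi$.

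Finally, progress at most $3$ gives $y_i^\nu/\rho\le3k$ for some $i$. If the gate is $1$, then $z_i\ge9k-4k-3k\ge2$. ∎

Put $\lambda_\nu=r_\nu/q_\nu$. The coefficient of $\phi_\nu$ in $a_\nu$ is $A_\nu=9k_\nu+4k_\nu/q_\nu\le13k_\nu/q_\nu$, so
$$\rho_\nu^2A_\nu\le13\mu\lambda_\nu^2,\qquad k_\nu\rho_\nu^2A_\nu^2\le169\lambda_\nu^2.\tag{4}$$
Fix $\beta$ so small that the Hessian of $\beta\psi(\eta)\chi(4\xi-1)$ has norm at most $1/10$ everywhere. The next lemma fixes $c_0$.

**Lemma 2.** *For a sufficiently small numerical $c_0$, we have $\sum_\nu\lambda_\nu^2\le\beta^2/288$ and, for every direction $w$,*
$$\sum_\nu\lambda_\nu^2\Big(\sup_x|\partial_w^2\phi_\nu(x)|+\sup_x|\partial_w\phi_\nu(x)|^2\Big)\le10^{-3}\|w\|^2 .$$

*Proof.* There are $B^2$ nodes at depth $0$, and each node has at most $B^3$ children. Hence there are at most $B^{4\bar h}$ blocks. By (1), $\lambda_\nu\le B^2r_{\rm par}/M\le c_0B^{-2\bar h}$, so $\sum_\nu\lambda_\nu^2\le c_0^2$.

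By the product rule, the parenthesis in the statement is at most $C(\sum_l|\partial_wL_l|)^2$, where $L_l$ runs over the tests of $\nu$. The node has at most $B$ tests. Each has gradient norm at most $4B/r_{\rm par}$, because scales decrease along the tree. These tests contribute at most
$$4B^4\|w\|/M=c_0B^{-2\bar h}\|w\|$$
to $\lambda_\nu\sum_l|\partial_wL_l|$. The additional test, if present, contributes at most $c_0\|w^{\nu^-}\|$, where $w^{\nu^-}$ is the part of $w$ in the preceding block. Each block precedes at most one block in its node. The full sum is thus at most $Cc_0^2\|w\|^2$. ∎

**Lemma 3.** *The function $F$ has the following properties.*

1. $\frac\mu2I\preceq\nabla^2F\preceq4I$, *and* $F(x)=\frac\mu2\|x\|^2-\frac\mu2\xi$ *near the origin.*
2. *For all $x,x'$,*
$$\mathcal D_F(x,x')\ge\frac\mu4\|x-x'\|^2+\sum_\nu\rho_\nu^2\,\mathcal D_\Psi\big(z^\nu(x),z^\nu(x')\big).$$
3. *On the unit ball, $\nabla F(x)-g_\circ=\mu x-v+e$, where*
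$$v^\xi=0,\qquad v^\eta=\beta\mu\chi(4\xi-1),\qquad v^\nu=\rho_\nu p^\nu(x),$$
$$|e^\xi|\le\tfrac\mu8|\xi|,\qquad e^\eta=0,\qquad\|e^\nu\|\le\tfrac\mu8\|y^\nu\|.$$

*Proof.* The chain rule gives
$$\partial_w^2f_\nu=\rho_\nu^2\,\nabla^2\Psi[\partial_wz^\nu,\partial_wz^\nu]+\rho_\nu^2u_\nu\,\partial_w^2a_\nu .$$
By (4), the first term lies between $0$ and $2\|w^\nu\|^2+676\lambda_\nu^2|\partial_w\phi_\nu|^2$. By Lemma 2, the second terms have total absolute value at most $0.013\mu\|w\|^2$. The third term of (2) contributes at most $0.1\mu\|w\|^2$ in absolute value. This proves the Hessian bounds. Near the origin, $\xi<1/4$, all gates vanish and all $z_i^\nu$ are negative. This proves the rest of part 1.

For part 2, use
$$\mathcal D_{f_\nu}(x,x')=\rho_\nu^2\mathcal D_\Psi\big(z^\nu(x),z^\nu(x')\big)+\rho_\nu^2u_\nu(x')\mathcal D_{a_\nu}(x,x')$$
and the same bounds on second derivatives.

For part 3, let $e$ consist of $\sum_\nu\rho_\nu^2u_\nu\nabla a_\nu$ and the $\xi$-derivative of the third term of (2). Gates depend on $y^\nu$ only through $s_\nu$, and their derivative in $s_\nu$ vanishes unless $1\le s_\nu\le3$. Let $w$ be the unit vector along $\nabla s_\nu$. Integrating from the hyperplane $s_\nu=0$ gives $|\partial_w\phi(x)|\le\|y^\nu\|\sup|\partial_w^2\phi|$ for every gate $\phi$. Lemma 2 and (4) now give $\|e^\nu\|\le0.013\mu\|y^\nu\|$. The same argument from the hyperplane $\xi=0$ gives $|e^\xi|\le0.113\mu|\xi|$. ∎

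**Lemma 4.** *The set of admissible trajectories is compact. It contains every sequence in the unit ball such that*
$$\operatorname{supp}x_t\subseteq\bigcup_{t'<t}\operatorname{supp}\nabla F(x_{t'})\quad(t\le T),\qquad F(x_{T+1})\le\min_{\|x\|\le1}F+\frac{\beta^2\mu}{32}.$$

*Proof.* The first admissibility condition has a strict inequality in its hypothesis and weak inequalities in its conclusion. It is therefore closed under limits, as is the second condition. This gives compactness.

Call a coordinate *discovered* once it has appeared in the support of a gradient. It suffices to check the first condition at the first time $t$ with $s_\nu(x_t)>0$. Before that time, no gate has a nonzero derivative in $y^\nu$. An undiscovered coordinate $i$ of this block equals zero, so it can be discovered only if $p_i^\nu>0$.

By Lemma 1, this requires $z_i>0$, and hence a positive gate. It also requires every $i'<i$ to be already discovered, since otherwise $z_i\le z_{i'}-2$. The coordinates are thus discovered in order, at most one per query, and only when all tests of $\nu$ are nonnegative. Positive progress requires a discovered coordinate with $i>k_\nu$. This proves the first condition.

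For the second, let $F_0=F-\sum_\nu f_\nu\le F$. This function is $\mu/2$-strongly convex. It is stationary at the point $x^\circ$ with $\xi=1/2$, $\eta=\beta$ and all $y^\nu=0$. Lemmas 1 and 2 give
$$F(x^\circ)-F_0(x^\circ)\le\sum_\nu9k_\nu\rho_\nu^2\le9\mu\sum_\nu\lambda_\nu^2\le\beta^2\mu/32 .$$
Hence $\frac\mu4\|x_{T+1}-x^\circ\|^2\le\beta^2\mu/16$, and the output has $\eta\ge\beta/2$. ∎

We use the following theorem of Taylor et al. (2017). Finitely many triples $(z_i,g_i,h_i)$ are the points, gradients and values of an $L$-smooth convex function on $\mathbb R^m$ if and only if
$$h_i-h_j-\langle g_j,z_i-z_j\rangle\ge\frac1{2L}\|g_i-g_j\|^2\quad\text{for all }i,j.\tag{5}$$

**Lemma 5.** *Let $z_i$ be finitely many distinct points. Let $G_i$ be $C^2$ near $z_i$, with $0\prec\nabla^2G_i(z_i)\preceq4I$. Suppose that the triples $(z_i,\nabla G_i(z_i),G_i(z_i))$ satisfy (5) strictly for $i\ne j$, with $L=17$. Then some $C^2$ function $\tilde H$ equals $G_i$ near each $z_i$ and satisfies $\sigma I\preceq\nabla^2\tilde H\preceq20I$ for some $\sigma>0$.*

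*Proof.* Subtract $\delta\|z\|^2$ from every $G_i$. For small $\delta\in(0,1/2)$, (5) remains valid. Interpolate and add the quadratic back. This gives a $2\delta$-strongly convex, $18$-smooth interpolant.

Mollification changes its values and gradients at the $z_i$ by arbitrarily small amounts. Correct these errors by adding affine functions multiplied by fixed, disjointly supported bump functions. We obtain an infinitely differentiable interpolant $H_1$ with $\delta I\preceq\nabla^2H_1\preceq19I$.

For large $N$, put
$$\chi_i(z)=\chi\big(-1-N^{-1}\log\|z-z_i\|\big),\qquad\tilde H=H_1+\sum_i\chi_i\,(G_i-H_1),$$
with $\chi_i(z_i)=1$. The function $\chi_i$ equals $1$ within distance $e^{-2N}$ of $z_i$ and vanishes beyond distance $e^{-N}$. For $l=1,2$, its $l$th derivative is $O(N^{-1}\|z-z_i\|^{-l})$. Also, $G_i-H_1=O(\|z-z_i\|^2)$, with gradient $O(\|z-z_i\|)$.

On the support of $\chi_i$, we therefore have
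$$\nabla^2\tilde H=(1-\chi_i)\nabla^2H_1+\chi_i\nabla^2G_i+O(1/N).$$
Taking $N$ large proves the claim. ∎

## B Proofs for the Hard Instance

### B.1 Proof of Proposition 1

We select blocks at random and let $\pi_\nu$ be the probability that $\nu$ is selected.

Draw $b_0\in\{0,\dots,B-1\}$ with $\Pr(b_0=b)=\chi((b+1)/B)-\chi(b/B)$. Independently, draw $b_1,\dots,b_{\bar h}$ uniformly from the same set, and draw $V$ uniformly from $[0,1]$. Start with the depth-$0$ list indexed by $b_0$. Process a list at depth $h$ as follows, where $N$ is the number of queries in its cell.

1. If $N=0$, do nothing. Otherwise, visit the node with this list and size $\theta=\lceil BN/T\rceil/B$.
2. If $J=1$, select the node's only block and stop this branch.
3. If $J>1$, give the node the weight $\alpha(N/T)^{1/8}$ and form the child lists $(b_{h+1},j)$, $j\le J$. If the total weight of the node and its ancestors is at least $V$, select a block $j$ whose child cell has the most queries, and stop this branch. Otherwise, process all these child lists.

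Since $B/\Lambda^2$ is an integer, $J>1$ implies $N/T>\Lambda^{-2}$. Such a node has weight greater than $\alpha\Lambda^{-1/4}\ge1/\bar h$. Thus the process never reaches depth $\bar h$. Also, the total weight along any branch is at most $1+\alpha$.

**Part 1.** Visited cells of the same depth are disjoint, so at most $\Lambda^2$ of them have $J>1$. Hence at most $\bar h\Lambda^3\le B$ nodes are visited. The nodes with selected blocks have disjoint cells, each containing a query. There are therefore at most $T$ of them, and their sizes sum to at most $2$. By (1), the selected blocks satisfy
$$\sum q_\nu\le4\alpha+2\mu T\le6\alpha.$$
Taking expectations proves part 1.

**Part 2.** Fix a query $x_t$ and write $\chi_t=\chi(4\xi_t-1)$. The query lies in the initial cell with probability at most $\chi_t+2/B$. It lies in the initial core with probability at least $\chi_t-2/B$. Since $2/B\le\alpha$ and the selected cells are disjoint, the upper bound follows.

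For the lower bound, consider a visited node. Admissibility and induction on $j$ show that a query with $s_j>0$ is preceded by at least $jk$ queries in the node's cell. Indeed, for $j\ge2$ it is preceded by $k$ such queries with $s_{j-1}\ge1$, and the induction hypothesis applies to the earliest of them. On the other hand,
$$Jk\ge\Lambda\sqrt{\alpha\kappa}\,\theta\ge T\theta\ge N.$$
Every query in the cell therefore has $s_J\le0$.

Suppose that $x_t$ is in the node's core, and that no $s_j(x_t)$ lies in the interval $(2+b/B,\,2+(b+1)/B)$, where $b=b_{h+1}$. Let $j$ be the first index with $s_j(x_t)\le2+b/B$. Then $x_t$ lies in the core of child $(b,j)$, and block $j$ is saturated at $x_t$ by Lemma 1. When $J=1$, the only block is saturated without the condition on the interval.

At each depth, the interval condition fails with conditional probability at most $\Lambda/B$. It fails somewhere along the branch containing $x_t$ with probability at most $\bar h\Lambda/B\le\alpha$.

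The only remaining failure is that the process stops at a node and selects an index other than that of the child containing $x_t$. Condition on $b_0,\dots,b_{\bar h}$. At each node where this can happen, the child containing $x_t$ has at most half of the node's queries. The weights of these nodes therefore sum to at most
$$\alpha\sum_{i\ge0}2^{-i/8}<13\alpha.$$
The probability over $V$ of stopping at a node is at most its weight.

Thus, with probability at least $\chi_t-15\alpha$, some selected block has $x_t\in C_\nu$ and $u_\nu(x_t)=1$. This proves part 2.

**Part 3.** For a selected block, the definition of the scales gives
$$\log\frac1{r_\nu}\le\bar h\log M+\sum(J-1)\log\frac1{c_0q},$$
where the sum is over the nodes of its branch. The first term is at most $C_\alpha\Lambda^{1/2}\log\Lambda\le C_\alpha\Lambda$.

A node with $J>1$ has $\theta\le2N/T$. Its term is at most
$$\Lambda\sqrt\theta\,\log\frac1{c_0\alpha\theta}\le C_\alpha\Lambda\,\theta^{1/8},$$
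which is at most $C_\alpha\Lambda$ times its weight. The weights sum to at most $1+\alpha$. ∎

### B.2 Proof of Proposition 2

Take the weights of Proposition 1, and let $r_*=e^{-C_\alpha\Lambda}$ be the bound in its third part. Set $\omega_\nu=12\alpha\pi_\nu q_\nu/r_\nu^2$, so that
$$\omega_\nu\le r_*^{-2},\qquad\omega_\nu\rho_\nu^2=12\alpha\mu\pi_\nu/k_\nu.\tag{6}$$
Define
$$W(x)^2=\sum_\nu\omega_\nu\|y^\nu\|^2,\qquad\Sigma(x)=\mu\sum_\nu\frac{\pi_\nu}{\rho_\nu}\sum_iy_i^\nu,\qquad E(x)=\frac\eta\beta-\Sigma(x),$$
$$|x|_0^2=E(x)^2+W(x)^2+16000\,\alpha\xi^2,\qquad\|x\|_Q^2=|x|_0^2+\alpha\|x\|^2 .$$
Let $\langle\cdot,\cdot\rangle_0$ be the bilinear form of $|\cdot|_0$. By Cauchy–Schwarz and part 1 of Proposition 1,
$$|\Sigma(x)|\le\sqrt2\sum_\nu\pi_\nu q_\nu\frac{\|y^\nu\|}{r_\nu}\le W(x).$$
Consequently $\eta^2/(2\beta^2)\le|x|_0^2\le C\|x\|^2/r_*^2$. This proves $\|x_{T+1}\|_Q^2\ge1/8$ and $Q\preceq Cr_*^{-2}I$. The only nonzero coordinate of $g_\circ$ is $\xi=-\mu/2$, so $\|g_\circ\|_Q^2\le4001\alpha\mu^2$.

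It remains to prove (3). Fix $t$ and $x$, and put $\Delta=x-x_t$. Evaluate $u_\nu,p^\nu,v,e$ at $x_t$, so that $g_t=\mu x_t-v+e$. Define
$$\iota=\mathbf 1\{\xi_t\ge\tfrac14\},\qquad\Gamma=6\alpha\sum_{\nu:\,x_t\notin C_\nu}\frac{\pi_\nu u_\nu}{q_\nu},\qquad Y=|x_t|_0^2+8\Gamma .$$
Note that $1000\alpha\iota\le|x_t|_0^2$. If $\iota=0$, then $\chi(4\xi_t-1)=0$ and no $C_\nu$ contains $x_t$. Proposition 1 and Cauchy–Schwarz therefore give
$$\sum_{x_t\in C_\nu}\pi_\nu\le2\iota,\qquad\Big|\chi(4\xi_t-1)-\sum_{x_t\in C_\nu}\pi_\nu u_\nu\Big|\le15\alpha\iota,\qquad\sum_{x_t\notin C_\nu}\pi_\nu u_\nu\le\sqrt\Gamma.\tag{7}$$

**Size of the gradient.** We have $E(v)=\mu\big(\chi(4\xi_t-1)-\sum_\nu\pi_\nu u_\nu\big)$. Using (6), (7), $225\alpha\le1$ and $\|p^\nu\|^2\le u_\nu$, we obtain
$$E(v)^2\le2\mu^2(\alpha\iota+\Gamma),\qquad W(v)^2\le\mu(24\alpha\iota+2\Gamma).\tag{8}$$
By Lemma 3, $|E(e)|\le W(e)\le\frac\mu8W(x_t)$ and $|e^\xi|\le\frac\mu8|\xi_t|$. Hence $|e|_0\le\frac\mu4|x_t|_0$. Since $\mu\le1/225$,
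$$|g_t|_0^2\le\tfrac{25}8\mu^2|x_t|_0^2+\mu(50\alpha\iota+6\Gamma)\le\mu Y.\tag{9}$$

**The inner product.** We bound the three terms in
$$\langle g_t,x\rangle_0=\langle\mu x_t+e,x\rangle_0-E(v)E(x)-\sum_\nu\omega_\nu\rho_\nu\langle p^\nu,y^\nu\rangle,$$
where $y^\nu$ denotes the blocks of $x$. The bound on $e$ gives
$$\langle\mu x_t+e,x\rangle_0\ge\tfrac34\mu|x_t|_0^2-C\mu\sqrt Y\,\|\Delta\|/r_*.\tag{10}$$
Next, use $|E(x)|\le|x_t|_0+|\Delta|_0$, Young's inequality and (8) to get
$$E(v)E(x)\le\tfrac14\mu|x_t|_0^2+2\mu(\alpha\iota+\Gamma)+C\mu\sqrt Y\,\|\Delta\|/r_*.\tag{11}$$

For the third term, write $z=z^\nu(x)$ and $z'=z^\nu(x_t)$. Convexity and $\Psi(0)=0$ give $\langle p^\nu,z'\rangle\ge\Psi(z')$. Since $\Psi(z)\ge0$, it follows that $\langle p^\nu,z\rangle\ge-\mathcal D_\Psi(z,z')$. By the definition of $z$,
$$\langle p^\nu,y^\nu\rangle/\rho_\nu\le u_\nu a_\nu(x_t)+u_\nu|a_\nu(x)-a_\nu(x_t)|+\mathcal D_\Psi(z,z').$$
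Multiply by $\omega_\nu\rho_\nu^2$ and sum over $\nu$. The three resulting sums are bounded as follows.

- Always $a_\nu\le9k_\nu$, and $a_\nu=-4k_\nu/q_\nu$ outside $C_\nu$. By (6) and (7), the first sum is at most $\mu(216\alpha\iota-8\Gamma)$.
- Lemma 2 gives $\lambda_\nu\|\nabla\phi_\nu\|\le1$. By (4) and (7), the second sum is at most $156\alpha\mu\|\Delta\|\sum_\nu\pi_\nu u_\nu/r_\nu\le C\mu\sqrt Y\|\Delta\|/r_*$.
- By Lemma 3 and (6), the third sum is at most $\mathcal D_F(x,x_t)/r_*^2$.

Combining these bounds with (10) and (11) gives
$$\langle g_t,x\rangle_0\ge\mu\Big(\tfrac12|x_t|_0^2-218\alpha\iota+6\Gamma\Big)-\frac{C\mu\sqrt Y\|\Delta\|}{r_*}-\frac{\mathcal D_F(x,x_t)}{r_*^2}.$$
The first term is at least $\mu Y/4$. Apply Young's inequality to the second, and use $\mu\|\Delta\|^2\le4\mathcal D_F(x,x_t)$ and (9). This yields
$$\langle g_t,x\rangle_0\ge\tfrac18|g_t|_0^2-Cr_*^{-2}\mathcal D_F(x,x_t).\tag{12}$$

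Finally, by (5) for the $4$-smooth function $F$,
$$\langle g_t,x\rangle=\mathcal D_F(x,0)+\mathcal D_F(0,x_t)-\mathcal D_F(x,x_t)\ge\tfrac18\|g_t\|^2-\mathcal D_F(x,x_t).$$
Adding $\alpha$ times this inequality to (12) proves (3), with $\Omega=Cr_*^{-2}$. ∎

### B.3 Proof of Proposition 3

Let $P=\tau^2Q$, so that $0\prec P\preceq\frac12I$, and put
$$R=\begin{pmatrix}I-P&-(2P-P^2)^{1/2}\\(2P-P^2)^{1/2}&I-P\end{pmatrix}.$$
This matrix is orthogonal. For $w,w'\in\mathbb R^d$,
$$\langle w,Rw'\rangle=\langle w,w'\rangle-\langle w,Pw'\rangle,\qquad\|Rw-w\|^2=2\|w\|_P^2.\tag{13}$$
Part 3 follows from Proposition 2.

Let $G=\bar F-\langle g_\circ,\cdot\rangle$, and add the point $x_0=0$, with $g_0=0$. We apply Lemma 5, prescribing $G$ near each $x_t$ and $G\circ R^\top$ near each $Rx_t$, for $0\le t\le T$.

The lower-left block of $R$ is invertible, so the two families of points meet only at the origin. Near the origin, both prescriptions equal $\frac\mu2\|\cdot\|^2$. For distinct points within one family, the strict inequalities hold because $G$ is strongly convex and $4$-smooth.

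Consider a pair from different families, with indices $t'$ and $t$ in the roles of $i$ and $j$. In either order of the families, the left side of (5) equals
$$\mathcal D_F(x_{t'},x_t)+\langle g_t,Px_{t'}\rangle.$$
By (3) and $\tau^2\Omega\le1/2$, this is at least
$$\tfrac12\mathcal D_F(x_{t'},x_t)+\tfrac18\|g_t\|_P^2\ \ge\ \tfrac1{16}\|g_{t'}-g_t\|^2+\tfrac1{16}\|g_t-Rg_t\|^2\ \ge\ \tfrac1{32}\|g_{t'}-Rg_t\|^2 .$$
The first expression is positive unless $x_{t'}=x_t=0$. Also, $\|g_{t'}-Rg_t\|=\|Rg_{t'}-g_t\|$ by (13). Hence (5) holds strictly with $L=17$ for all distinct points.

Let $\tilde H$ be given by Lemma 5, and set
$$H=\tilde H+\langle g_\circ,\cdot\rangle,\qquad H'=\tilde H\circ R+\langle g_\circ,\cdot\rangle .$$
Both are regular, since $\nabla\tilde H(0)=0$. Both equal $\bar F$ near each query. The difference $H\circ R-H'$ is linear with gradient $R^\top g_\circ-g_\circ$. By (13), its norm is $\sqrt2\,\tau\|g_\circ\|_Q\le90\sqrt\alpha\,\mu\tau$. ∎

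## C Proofs for Stable Algorithms

### C.1 Proof of Proposition 4

Suppose that $\gamma<\tau/10$. We may assume $\gamma>0$. After multiplying losses by $25$, the algorithm accepts $25$-smooth, $25$-Lipschitz losses. It has error at most $25\epsilon=\beta^2\mu/32$, and its outputs on neighboring samples remain within distance $\gamma$. Its output depends only on the empirical risk $\Phi$, so we denote it by $\mathcal A(\Phi)$.

**Step 1: embedding in high dimension.** Let $\mathcal V_D$ be the set of $D\times2d$ matrices with orthonormal columns, with the Frobenius metric. For regular $H$ and $U\in\mathcal V_D$, put
$$H_U(X)=H(U^\top X)+\tfrac\mu2\|X-UU^\top X\|^2 .$$
On the unit ball, this function is strongly convex, $20$-smooth and $21$-Lipschitz. Take $n$ copies of $H_U$ and replace one of them by $H_U+n(\Phi-H_U)$. Whenever the replacement is a valid loss, we obtain
$$\|\mathcal A(H_U)-\mathcal A(\Phi)\|\le\gamma.\tag{14}$$

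This applies when $\Phi-H_U$ is linear with gradient norm at most $1/n$. It also applies when $\Phi=H_{U'}$ and $\|U-U'\|\le\delta_H$, for some $\delta_H\in(0,\gamma]$ independent of $D$. Indeed, with $h=H-\frac\mu2\|\cdot\|^2$,
$$\nabla H_U(X)=\mu X+U\nabla h(U^\top X),\qquad\nabla^2H_U(X)=\mu I+U\nabla^2h(U^\top X)U^\top,$$
and $\nabla h,\nabla^2h$ are bounded and uniformly continuous on the unit ball of $\mathbb R^{2d}$.

**Step 2: a finite family.** For each admissible trajectory, take $R,H,H'$ from Proposition 3. Choose a unit vector $w$ with
$$\langle w,Rx_{T+1}-x_{T+1}\rangle>5\gamma.\tag{15}$$
Both (15) and part 1 of Proposition 3 persist for nearby trajectories. By Lemma 4, a finite family $\mathcal F$ of quadruples $(R,H,H',w)$ therefore serves all admissible trajectories. This family does not depend on $D$.

**Step 3: an almost uniform resisting frame.** Draw independent vectors $Z_1,\dots,Z_{2d}\sim N(0,I_D/D)$. We run the algorithm and choose the columns $U_i$ as they are needed. To *assign* column $i$, project $Z_i$ orthogonally to all assigned columns and all points produced by the algorithm so far, and normalize the result.

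At query $X_t$, define $x_t\in\mathbb R^d$ by $(x_t)_i=\langle U_i,X_t\rangle$ for assigned $i$, and $(x_t)_i=0$ otherwise. Assign every unassigned column in $\operatorname{supp}\nabla F(x_t)$. Return the value and gradient
$$F(x_t)+\tfrac\mu2\big(\|X_t\|^2-\|x_t\|^2\big),\qquad\mu X_t+\sum_i\big(\nabla F(x_t)-\mu x_t\big)_i\,U_i .$$
Define $x_{T+1}$ from the output $X_{T+1}$ in the same way, and then assign all remaining columns.

Every later column is orthogonal to $X_t$, so $U^\top X_t=(x_t,0)$ for all $t\le T+1$. The answers are thus those of $\bar F_U$. We have $F(x_{T+1})\le\bar F_U(X_{T+1})$, and the minima of $F$ and $\bar F_U$ on their unit balls coincide. By accuracy and Lemma 4, the sequence $(x_t)$ is admissible.

When $Z_i$ is used, it is independent of the preceding history, and the removed subspace has dimension at most $2d+T+1$. Hence $\|U_i-Z_i\|\to0$ in probability as $D\to\infty$. The same holds for the ordinary Gram–Schmidt orthonormalization $U^0$ of $(Z_i)$, which is uniform on $\mathcal V_D$. Therefore $\|U-U^0\|\to0$ in probability.

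**Step 4: concentration.** We use the following form of concentration on Stiefel manifolds (Gromov and Milman, 1983; Milman and Schechtman, 1986, Chapter 6). For fixed $d$ and $\delta>0$, the $\delta$-neighborhood of a Borel subset of $\mathcal V_D$ of measure at least $1/2$ has measure tending to one as $D\to\infty$, uniformly over the subset.

For a quadruple in $\mathcal F$, define
$$\varphi(U')=\langle w,U'^\top\mathcal A(H_{U'})\rangle.$$
By Step 1, $\varphi$ changes by at most $2\gamma$ between frames at distance at most $\delta_H$. Let $m$ be a median of $\varphi$.

Both $U^0$ and $U^0R^\top$ are uniform. By concentration and Step 3, with probability tending to one, each of $U$ and $UR^\top$ is within $\delta_H$ of both $\{\varphi\le m\}$ and $\{\varphi\ge m\}$. On this event,
$$|\varphi(U)-\varphi(UR^\top)|\le4\gamma.\tag{16}$$
Since $\mathcal F$ is finite, for large $D$ there is an outcome for which (16) holds for all its members. Fix such an outcome, and take the quadruple that serves its trajectory.

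The functions $H_U$, $H'_U$ and $\bar F_U$ give identical answers at $X_1,\dots,X_T$. Hence $\mathcal A(H_U)=\mathcal A(H'_U)=X_{T+1}$, and $\varphi(U)=\langle w,x_{T+1}\rangle$.

Moreover, $H_{UR^\top}-H'_U$ is linear, with gradient norm at most $90\sqrt\alpha\mu\tau=1/n$. By (14), $\|\mathcal A(H_{UR^\top})-X_{T+1}\|\le\gamma$. It follows that
$$|\varphi(UR^\top)-\langle w,Rx_{T+1}\rangle|\le\gamma.$$
Together with (16), this contradicts (15). ∎

### C.2 Proof of Theorem 1

**Lower bound.** Let $T=T_K(n,\epsilon)$. The losses $\pm X_1$, where $X_1$ is the first coordinate, show that $T\ge1$. The classical lower bound for deterministic minimization of $1$-smooth, $1$-Lipschitz convex functions on a high-dimensional unit ball gives $T\ge c/\sqrt\epsilon$ (Nemirovski and Yudin, 1983). This proves the claim when $n\epsilon$ is bounded by a constant depending on $K$.

Otherwise, fix $\alpha\le1/225$ with $1/\alpha\in\mathbb N$ and $\sqrt\alpha<\beta^2/(720000K)$. Take $\mu$ and $\tau$ as in Proposition 4. Then
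$$\frac\tau{10}=\frac{\beta^2}{720000\,n\epsilon\sqrt\alpha}>\frac K{n\epsilon}.$$
One of the two quantitative hypotheses of Proposition 4 must therefore fail.

If $T>\alpha/\mu$, then $T\ge c_K/\epsilon$. Otherwise $2\tau^2\Omega>1$, which means
$$\exp\Big(C_\alpha\big(2+T\sqrt{\mu/\alpha}\big)\Big)\ge\Omega>4050\,\alpha\,(n\mu)^2 .$$
For $n\epsilon$ above a constant depending on $K$, this gives $T\ge c_K\epsilon^{-1/2}\log(2+n\epsilon)$.

**Upper bound.** We recall the arguments of Hardt et al. (2016) and Attia and Koren (2022). The gradients of neighboring empirical risks differ by at most $2/n$.

Projected gradient descent from the origin, with unit stepsize, has error at most $1/(2T)$. Its update is nonexpansive, so it is $2T/n$-stable. Taking $T=\lceil1/(2\epsilon)\rceil\le1/\epsilon$ gives the first bound.

For the second, consider $\Phi_S+\frac\epsilon2\|x\|^2$. By strong convexity, its minimizers over the ball for neighboring samples differ by at most $2/(n\epsilon)$. Starting at distance $\delta$ from the minimizer, $O(\epsilon^{-1/2})$ steps of the accelerated method of Nesterov (2005) give error at most $\epsilon\delta^2/8$. They therefore halve the distance.

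Restart this method $\lceil\log_2(2+n\epsilon)\rceil$ times, beginning at the origin. The output is within $1/(n\epsilon)$ of the regularized minimizer, so the algorithm is $4/(n\epsilon)$-stable. Its error for $\Phi_S$ is at most $\epsilon/8+\epsilon/2\le\epsilon$. ∎
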